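\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bX}{\mathbf X}
\newcommand{\bA}{\mathbf A}
\newcommand{\bD}{\mathbf D}
\newcommand{\bS}{\mathbf S}
\newcommand{\bs}{\mathbf s}
\newcommand{\bw}{\mathbf w}
\newcommand{\sL}{\mathsf L}
\newcommand{\sR}{\mathsf R}

\title{Frame Averaging in Asynchronous Max-Pressure Control:\\ A Short Stability Proof for Downward-Closed Service}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variable-Timescale Max-Pressure (VT-MP) control lets each intersection revise its phase on its own clock and charges a switching loss for each change. We give a short, self-contained proof of Tan's theorem that VT-MP is strongly stable in an open store-and-forward network with bounded arrivals of fixed mean and local loads below one. We assume, as the original proof does implicitly, that each decision maximizes pressure over the downward-closed local service region, so that movements with negative pressure are not served. The proof averages the service of each intersection over that intersection's own decision frames. This moves the queue vector by a bounded amount and restores a drift inequality in every single slot. Stability then follows from one telescoping sum, with no common analysis horizon. The same inequality yields the finite-horizon drift asserted in the theorem and a bound on the mean queue. A deterministic three-intersection example shows that the theorem is false if the condition on the decisions is omitted.
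\end{abstract}

\section{Introduction}

Max-Pressure (MP) control serves the traffic movements whose queues most exceed the queues immediately downstream. It was introduced for communication networks by \citet{tassiulas1992}, developed for general processing networks by \citet{dai2005}, and brought to traffic signals by \citet{wongpiromsarn2012} and \citet{varaiya2013}; \citet{asif2026} survey the later literature. Its classical stability proof is a one-slot calculation: when queues are large, the sum of their squares decreases in expectation.

Switching losses break this calculation, because an intersection may discharge nothing during a transition. The usual remedy is to compute the drift over a block of slots. \citet{celik2016} use frames of variable length in single-hop systems, and \citet{anderson2018} study a signal controller that is updated once per cycle. \citet{hsieh2017} let intersections switch at different times, but synchronize them at the start of network-wide superframes.

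Variable-Timescale Max-Pressure (VT-MP), proposed by \citet{tan2026} and since incorporated into the simulation framework of \citet{tanhuwang}, has no synchronization at all. An intersection with load $\rho_n<1$ and switching loss $I_n$ decides once every $T_n=\kappa I_n/(1-\rho_n)$ time units, where $\kappa>1$. Theorem~1 of \citet{tan2026} asserts strong stability and a finite-horizon drift inequality. Its proof, the only one known to us, imposes a common analysis horizon and cuts it, at each intersection, into complete frames and two end fragments. The complete frames are compared with a service vector built from the signs of the pressures. The fragments receive a separate bound, and a sampling lemma turns the combined estimate into stability. This raises a question: \emph{can the one-slot calculation be kept when the intersections share no clock?}

It can, after a change of variables. Spread the service that an intersection offers in a frame evenly over that frame. The transition disappears, and the intersection works at no less than the fraction $1-I_n/T_n>\rho_n$ of its selected rate at every instant. Its cumulative service changes by a bounded amount only. Each intersection is averaged separately, so the relative position of the clocks never enters.

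Bounded corrections of this kind are familiar elsewhere. They underlie the method of averaging for differential equations \citep{khalil2002} and the perturbed Lyapunov functions of \citet{buche2004}. \citet{valls2017} likewise exploit a bounded cumulative difference between discrete and relaxed scheduling actions. Our estimates for unused service and outdated decisions are standard \citep{varaiya2013,neely2010} and also appear in \citet{tan2026}. This paper adds two things.
\begin{enumerate}
\item We use frame averaging to prove both conclusions of Tan's theorem, for open networks with bounded arrivals of fixed mean and local loads below one. We require each decision to maximize pressure over the downward-closed local service region. The original proof uses this \emph{selection condition}, although the original statement does not list it. The argument also bounds the mean queue.
\item We show that the selection condition cannot be omitted. If a selected phase must also serve its movements of negative pressure, VT-MP can be unstable in an acyclic network that satisfies all the other hypotheses.
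\end{enumerate}

Section~\ref{sec:model} specifies the network and the controller, and Section~\ref{sec:theory} contains the entire stability proof. Section~\ref{sec:selection} gives the counterexample and discusses the scope of the result. Section~\ref{sec:conclusion} concludes.

\section{Max-Pressure Control and the Asynchronous Stability Problem}
\label{sec:model}

This section restates the model of \citet{tan2026} in matrix form. We describe the queues and the local loads first, and the decision frames second.

\subsection{Network model and local loads}
\label{subsec:network}

A movement $(a,b)$ leads from link $a$ to link $b$. The finite set of movements is partitioned among the intersections, and a subscript $n$ restricts a vector to the movements of intersection $n$. Vector inequalities, minima and positive parts are componentwise. A fraction $r_{bc}\ge0$ of the traffic entering link $b$ joins movement $(b,c)$, with $\sum_c r_{bc}\le1$. Define
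\[
(\sR\bQ)_{ab}=\sum_c r_{bc}Q_{bc},
\qquad
\sL=\operatorname{Id}-\sR^\top .
\]
The network is \emph{open}: $\sR$ has spectral radius below one, so $\sL^{-1}=\sum_{j\ge0}(\sR^\top)^j$ exists and is nonnegative.

In slot $t=0,1,\ldots$, the external arrivals $\bA(t)$ and the potential service $\bS(t)\ge0$ change the queue vector $\bQ(t)\ge0$ according to
\begin{equation}
\bQ(t+1)=\bQ(t)+\bA(t)-\sL\bD(t),
\qquad
\bD(t)=\min\{\bQ(t),\bS(t)\}.
\label{eq:dynamics}
\end{equation}
The components of $\bA(t)$ lie in $[0,A_{\max}]$, and $\E[\bA(t)\mid\mathcal F_t]=\boldsymbol\lambda$, where the history $\mathcal F_t$ includes $\bQ(t)$. We put $V(\mathbf x)=\frac12\mathbf x^\top\mathbf x$ and take $\E V(\bQ(0))<\infty$. The movement pressures are
\begin{equation}
\bw(t)=\sL^\top\bQ(t)=\bQ(t)-\sR\bQ(t)\le\bQ(t).
\label{eq:pressure}
\end{equation}

Intersection $n$ has finitely many phases $p$, with service-rate vectors $\boldsymbol\mu_n(p)\ge0$, and each of its movements has a positive rate in some phase. Its \emph{service region} $\mathcal S_n$ is the compact set of nonnegative vectors dominated by a convex combination of the $\boldsymbol\mu_n(p)$. The mean movement flow is $\boldsymbol\nu=\sL^{-1}\boldsymbol\lambda$. The local load and the maximal local pressure are
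\[
\rho_n=\inf\{r>0:\boldsymbol\nu_n\in r\mathcal S_n\},
\qquad
P_n(t)=\max_{\bs\in\mathcal S_n}\bw_n(t)^\top\bs\ \ge0 .
\]

\begin{definition}[Strong stability]
The network is \emph{strongly stable} if
\[
\overline Q:=\limsup_{N\to\infty}\frac1N\sum_{t=0}^{N-1}\E\|\bQ(t)\|_1<\infty .
\]
\end{definition}

\subsection{Decision frames and the selection condition}
\label{subsec:frames}

Intersection $n$ has a switching loss $I_n>0$ and a decision interval $T_n>I_n$. It decides at the epochs $t_{n,k}=t_{n,0}+kT_n$, $k\ge0$, where the first epochs $t_{n,0}\ge0$ are arbitrary. At $t_{n,k}$ it selects a service vector
\begin{equation}
\bs_{n,k}\in\operatorname*{arg\,max}_{\bs\in\mathcal S_n}\ \bw_n(\lfloor t_{n,k}\rfloor)^\top\bs .
\label{eq:selection}
\end{equation}
This is the selection condition. Since $\mathcal S_n$ is downward closed, $\bs_{n,k}$ vanishes on every movement whose pressure is negative at the decision.

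The usual choice of a phase of largest pressure satisfies Eq.~\eqref{eq:selection} whenever switching off some movements of a phase gives another phase, as in the model of \citet{tassiulas1992}. For an arbitrary phase set, Eq.~\eqref{eq:selection} is met by maximizing $(\bw_n^+)^\top\boldsymbol\mu_n(p)$ and keeping the movements of negative pressure red. Appendix~B of \citet{tan2026} uses exactly Eq.~\eqref{eq:selection} when it compares the retained phase with an arbitrary vector of $(1-I_n/T_n)\mathcal S_n$.

Let $\bs_n(x)$ be the service rate offered at real time $x$. On the frame $[t_{n,k},t_{n,k+1})$ it equals $\bs_{n,k}$, except during a possible transition of length at most $I_n$, when $0\le\bs_n(x)\le\bs_{n,k}$. Before $t_{n,0}$ it may take any values in $\mathcal S_n$. The potential service in a slot is $\bS(t)=\int_t^{t+1}\bs(x)\,\mathrm dx$. For integer epochs and losses this is the usual slotted model, and the integral also gives a meaning to noninteger $T_n$ and $I_n$.

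\section{Frame-Averaging Theory for Variable-Timescale Max-Pressure}
\label{sec:theory}

This section proves the stability theorem from the definitions above. We first relate demand and queue length to the maximal pressures, then compute the drift of an averaged queue, and finally sum that drift.

Fix $T\ge1$ that bounds all $T_n$ and all $t_{n,0}$. We write $O(y)$ for a scalar or vector whose norm is at most a constant times $y$, at all times and on every sample path. The constant depends only on the routing, the phases and $A_{\max}$. For example, Eq.~\eqref{eq:dynamics} gives $\bQ(u)=\bQ(t)+O(|u-t|)$. The same holds for $\bw$ and $P_n$, which are Lipschitz functions of $\bQ$.

\subsection{Pressure bounds and the averaged queue}

\begin{lemma}[Pressure bounds]
\label{lem:pressure}
There is a constant $K>0$, depending only on the routing and the phases, such that
\[
\bQ(t)^\top\boldsymbol\lambda\le\sum_n\rho_nP_n(t),
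\qquad
\|\bQ(t)\|_1\le K\sum_nP_n(t).
\]
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:pressure}, $\bQ^\top\boldsymbol\lambda=\bw^\top\boldsymbol\nu$ and $\|\bQ\|_1=\bw^\top\mathbf z$, where $\mathbf z=\sL^{-1}\mathbf 1\ge0$. The first bound follows from $\boldsymbol\nu_n\in\rho_n\mathcal S_n$. The second follows from $\mathbf z_n\in K\mathcal S_n$, which holds for large $K$ because the average of the phase vectors is strictly positive.
\end{proof}

We now average the service. For $x$ in a frame of intersection $n$, let $\bar\bs_n(x)$ be the mean of $\bs_n$ over that frame. For $x<t_{n,0}$, let $\bar\bs_n(x)$ be a vector of $\mathcal S_n$ attaining $P_n(0)$. The \emph{averaged queue} is
\begin{equation}
\boxed{\ \bX(t)=\bQ(t)+\sL\int_0^t\big(\bs(x)-\bar\bs(x)\big)\,\mathrm dx .\ }
\label{eq:averaged}
\end{equation}
It need not be nonnegative or $\mathcal F_t$-measurable, and neither property is used. Write $\phi_n=1-I_n/T_n$.

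\begin{lemma}[One-slot drift of the averaged queue]
\label{lem:drift}
Under the selection condition~\eqref{eq:selection}, for every $t\ge0$ and on every sample path, $\bX(t)=\bQ(t)+O(T)$ and
\[
V(\bX(t+1))-V(\bX(t))\le\bQ(t)^\top\bA(t)-\sum_n\phi_nP_n(t)+O(T).
\]
\end{lemma}

\begin{proof}
The bounded function $\bs_n-\bar\bs_n$ integrates to zero over each frame of intersection $n$. Only $[0,t_{n,0})$ and the current frame contribute to its integral in Eq.~\eqref{eq:averaged}, so $\bX(t)=\bQ(t)+O(T)$.

Put $\bar\bS=\int_t^{t+1}\bar\bs(x)\,\mathrm dx$, and let quantities without an argument refer to slot $t$. By Eq.~\eqref{eq:dynamics},
\[
\bX(t+1)-\bX(t)=\bA+\sL(\bS-\bD)-\sL\bar\bS=O(1).
\]
Expanding the square, and using $\bX=\bQ+O(T)$ and $\bQ^\top\sL=\bw^\top$, we obtain
\begin{equation}
V(\bX(t+1))-V(\bX(t))=\bQ^\top\bA+\bw^\top(\bS-\bD)-\bw^\top\bar\bS+O(T).
\label{eq:expansion}
\end{equation}
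Since $\bw\le\bQ$ and $\bS-\bD=(\bS-\bQ)^+$, the second term is at most $\bQ^\top(\bS-\bQ)^+\le\bS^\top\bS=O(1)$.

For the third term, let $x\in[t,t+1)$ lie in frame $k$ of intersection $n$, and put $\tau=\lfloor t_{n,k}\rfloor$. Then $\phi_n\bs_{n,k}\le\bar\bs_n(x)\le\bs_{n,k}$, and $\bs_{n,k}$ vanishes wherever $\bw_n(\tau)$ is negative. Hence
\[
\bw_n(\tau)^\top\bar\bs_n(x)\ge\phi_nP_n(\tau).
\]
For $x<t_{n,0}$ the same inequality holds with $\tau=0$. In both cases $0\le t-\tau\le T+1$, so replacing $\tau$ by $t$ costs $O(T)$. Integrating over $x$ and summing over $n$ gives $\bw^\top\bar\bS\ge\sum_n\phi_nP_n(t)-O(T)$. Substitution in Eq.~\eqref{eq:expansion} completes the proof.
\end{proof}

Lemma~\ref{lem:drift} has the form of the classical MP drift bound for a network with no switching loss in which intersection $n$ runs at speed $\phi_n$. It applies even in a slot in which every signal is in transition.

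\subsection{Stability and queue bound}

The VT-MP timing rule makes each speed $\phi_n$ exceed the local load. The next statement is Theorem~1 of \citet{tan2026}, with the selection condition made explicit and a queue bound added.

\begin{theorem}[Strong stability of asynchronous VT-MP]
\label{thm:main}
Consider the open network of Section~\ref{sec:model}, with bounded arrivals of fixed mean, arbitrary first epochs, and decisions satisfying Eq.~\eqref{eq:selection}. Suppose that $\rho_n\le\bar\rho<1$ and
\[
T_n=\kappa\frac{I_n}{1-\rho_n}
\]
for all $n$, where $\kappa>1$. Put $\sigma=(1-1/\kappa)(1-\bar\rho)$. Then the network is strongly stable, with $\overline Q=O(T/\sigma)$. Moreover, for every sufficiently large integer $H$ there are $B_H<\infty$ and $\delta_H>0$ such that, for all $t\ge0$,
\begin{equation}
\E\big[V(\bQ(t+H))-V(\bQ(t))\mid\mathcal F_t\big]\le B_H-\delta_H\|\bQ(t)\|_1 .
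\label{eq:Hdrift}
\end{equation}
\end{theorem}

\begin{proof}
The timing rule gives $\phi_n-\rho_n=(1-1/\kappa)(1-\rho_n)\ge\sigma$. Lemmas~\ref{lem:pressure} and~\ref{lem:drift} therefore give
\begin{equation}
V(\bX(u+1))-V(\bX(u))\le\bQ(u)^\top\big(\bA(u)-\boldsymbol\lambda\big)-\frac\sigma K\|\bQ(u)\|_1+O(T).
\label{eq:main}
\end{equation}
The first term on the right has mean zero given $\mathcal F_u$. Sum over $0\le u<N$ and take expectations. Since $V\ge0$ and $\bX(0)=\bQ(0)$,
\[
\frac\sigma K\sum_{u=0}^{N-1}\E\|\bQ(u)\|_1\le\E V(\bQ(0))+O(NT).
\]
Thus $\overline Q=O(T/\sigma)$, which proves strong stability.

For Eq.~\eqref{eq:Hdrift}, let $H\ge T$. If $t\le u\le t+H$, then $\bQ(u)=\bQ(t)+O(H)$ and $\bX(u)=\bQ(u)+O(T)$, so
\[
V(\bX(u))=V(\bQ(u))+O\big(T\|\bQ(t)\|_1+H^2\big).
\]
Summing Eq.~\eqref{eq:main} over $t\le u<t+H$ and conditioning on $\mathcal F_t$ now gives
\[
\E\big[V(\bQ(t+H))-V(\bQ(t))\mid\mathcal F_t\big]\le CH^2-\Big(\frac{\sigma H}K-CT\Big)\|\bQ(t)\|_1,
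\]
with $C$ independent of $H$ and $t$. The bracket is positive once $H>CKT/\sigma$.
\end{proof}

The horizon $H$ plays no part in the proof of stability. It appears only in the last paragraph, to recover the second assertion of the original theorem. When all intersections are synchronized and have the same load $\rho$, loss $I$ and interval $T$, the ratio $T/\sigma$ equals $T^2/[(1-\rho)T-I]$. The queue bound then has the order obtained by a separate argument in Proposition~3 of \citet{tan2026}.

\section{The Role of the Selection Condition}
\label{sec:selection}

The phase rule displayed by \citet{tan2026} maximizes $\bw_n^\top\boldsymbol\mu_n(p)$ over the listed phases. If the list is not closed under switching movements off, and the winning phase is served in full, Eq.~\eqref{eq:selection} can fail. This section shows that stability can fail with it, and then records what Theorem~\ref{thm:main} does and does not cover.

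\subsection{An unstable network with compulsory service}

The example relies on alternating starvation of two downstream servers, a mechanism known from \citet{kumar1990} and \citet{rybko1992}. \citet{bramson2021} prove a related instability result for MaxWeight, whose weights have no downstream term.

\begin{proposition}[Instability without the selection condition]
\label{prop:counter}
Replace Eq.~\eqref{eq:selection} by the rule $\bs_{n,k}=\boldsymbol\mu_n(p)$, where $p$ is a listed phase of largest pressure. There is an acyclic network of three intersections, with deterministic arrivals and a deterministic initial state, that satisfies all other hypotheses of Theorem~\ref{thm:main} with $\kappa=6/5$ and has $\overline Q=\infty$.
\end{proposition}

\begin{proof}
Intersection $0$ has entry links $a_1,a_2$, outgoing links $b_1,b_2$, and two phases. Phase $i$ serves $(a_i,b_i)$ at rate $20$ and $(a_i,b_{3-i})$ at rate $140$. Four vehicles join each $(a_i,b_i)$ in every slot, and the two crossing movements stay empty. All traffic on $b_i$ joins the only movement of intersection $i$. That intersection has a single phase, of rate $5$, and its departures leave the network. The loads are $2/5$, $4/5$ and $4/5$, so with $I_n=1$ the intervals are $2$, $6$ and $6$. All first epochs are $0$, and a phase change stops all service at intersection $0$ for one slot.

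Let $q_i$ be the queue of $(a_i,b_i)$ and $y_i$ the queue on $b_i$. Phase $i$ has pressure $20(q_i-y_i)-140y_{3-i}$. Intersection $0$ therefore selects a phase $i$ that maximizes $g_i=q_i+6y_i$. Start with $q_1=9$ and all other queues empty, with a change to phase $1$ at time $0$.

Call the period between consecutive phase changes a run. Consider a run of phase $1$ that begins with $q_1=m$, and measure time from its beginning, so that $g_1(0)\ge g_2(0)$. Let $d(t)$ count the departures from $(a_1,b_1)$ in its first $t$ slots. While the run lasts, $d(1)=0$ and $d(t+1)=\min\{d(t)+20,\,m+4t\}$ for $t\ge1$. Hence
\[
d(t)=\min\{20(t-1),\ m+4(t-1)\}.
\]
In these $t$ slots, $g_2$ increases by at most $4t$, and $g_1$ increases by at least $4t-d(t)+6(d(t)-5t)$. Thus
\[
g_1(t)-g_2(t)\ge5\big(d(t)-6t\big).
\]
If the run ends at time $t$, then $t\ge2$ and $d(t)\le6t$. Since $20(t-1)>6t$, this forces $t\ge(m-4)/2$. The next run therefore begins with $q_2\ge4t\ge2m-8$.

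By symmetry and induction, run $j=0,1,\ldots$ begins with at least $8+2^j$ vehicles in the entry queue that it serves. Either some run never ends, or the run lengths tend to infinity. After $t$ slots of any run, the unserved entry queue holds at least $4t$ vehicles. The fraction of slots in which $\|\bQ\|_1$ lies below any fixed level thus tends to zero, and $\overline Q=\infty$.
\end{proof}

Equation~\eqref{eq:Hdrift} also fails in this network, since summing it over $t$ would give $\overline Q<\infty$. Neither conclusion of the theorem survives the omission of the selection condition.

\subsection{Discussion and limitations}

The proof uses the frame lengths only through their upper bound $T$ and the inequality $\bar\bs_n\ge\phi_n\bs_{n,k}$. Theorem~\ref{thm:main} therefore holds, with the same proof, when the frames of intersection $n$ have arbitrary lengths in $[T_n,T]$. This covers intervals that are rounded up to a time grid or lengthened, within that range, in response to the queues.

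Like the original theorem, the result concerns infinite storage and a fixed mean demand. It does not cover frames cut below $T_n$ for lack of downstream space. Nor does it cover a controller that ranks phases by $\bw_n^+$ but still discharges movements of negative pressure. Proposition~\ref{prop:counter} shows that the selection condition cannot simply be deleted, but particular networks may be stable without it.

\section{Conclusions}
\label{sec:conclusion}

Averaging each intersection's service over its own frames removes both the switching interruptions and the asynchrony from the drift calculation. For open networks with bounded arrivals of fixed mean, local loads below one, and decisions that maximize pressure over the downward-closed service region, the single inequality~\eqref{eq:main} gives strong stability of VT-MP, a mean queue bound and the finite-horizon drift. If negative-pressure movements must be served with the rest of their phase, the same timing rule can be unstable.

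\end{document}
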